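# Asymptotically Sharp Learning-Rate Bounds for Nash Equilibrium Seeking Under Delayed Information Exchange and Two-Way Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the delayed best-response algorithm of Jiang, Yan, Yue and Wu for seeking the Nash equilibrium (NE) of a diagonally dominant quadratic game, when links of the undirected communication graph may fail. A failure affects both directions of a link, and outages have bounded but arbitrary length. For delay $\tau$ and maximum degree $\Delta$, we prove exponential convergence at every learning rate up to $\xi_0=(\tau-1)^{\tau-1}/(\tau^\tau(\Delta+1))$. For fixed $\tau$ and $\Delta\to\infty$, this bound is asymptotically optimal on every connected graph. Slightly above it, periodic failures make a zero-sum game diverge, although the consensus estimator alone remains stable. For $\tau\ge2$, the rates that work for all games and failure patterns are at most $\xi_0(1+(\kappa_\tau+o(1))/\ln^2\Delta)$, with an explicit constant $\kappa_\tau$ that is exact for stars and wheels. Finally, in a class of linear time-invariant estimators that includes momentum and prediction, the effective learning rate can be raised asymptotically only by a factor less than $e$.

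## I. Introduction

In distributed NE seeking, each agent responds to estimates of the other agents' strategies and maintains these estimates by consensus with its neighbors [1]. Jiang, Yan, Yue and Wu [2] proposed such an algorithm for diagonally dominant quadratic games in which agents disclose only information that is $\tau$ stages old. For $\tau=1$ they proved convergence when the learning rate is below $\delta_1=1/(\Delta+1)$, and instability above a second bound, which is about $3/2$ on a large star. For larger delays they gave a matrix inequality to be checked for each game and graph. They noted that $\delta_1$ is conservative and left packet dropout for future work.

Related work on NE seeking gives sufficient conditions for convergence under switching graphs, asynchrony and delays [3]–[5]. Exact limits are known for the simpler consensus problem on a fixed graph [6], [7], and switching can destabilize a consensus protocol in which agents use their own delayed states [8]. To the best of our knowledge, no matching upper and lower bounds are available when delay, switching and best responses act together.

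In this paper, we determine how far the bounds of [2] can be improved if the guarantee is to survive link failures. The graph remains undirected at every stage, so the estimator has a quadratic Lyapunov functional that is unaffected by failures. One might therefore expect a stable estimator combined with contractive best responses to converge. We show that this is false. Let
$$
\mu=1-\frac1\tau,\qquad \theta=\frac{\mu^{\tau-1}}{\tau},\qquad \xi_0=\theta\delta_1,\qquad
\kappa_\tau=\frac{\pi^2}{2}\,\tau(\tau-1)\ln^2\frac1\mu , \tag{1}
$$
where $\theta=1$ for $\tau=1$ and $\kappa_\tau$ is used only for $\tau\geq2$. The main contributions are threefold. All asymptotics refer to $\Delta\to\infty$ with $\tau$ fixed.

- Every rate up to $\xi_0$ gives convergence for all diagonally dominant games and all failure patterns with bounded outages. On every connected graph, this guarantee is lost beyond $(1+o(1))\xi_0$. In particular, $\delta_1$ is asymptotically optimal under failures when $\tau=1$.
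- For $\tau\ge2$, the possible relative improvement over $\xi_0$ is at most $(\kappa_\tau+o(1))/\ln^2\Delta$, and stars and wheels attain it.
- In a class of linear filters of the same delayed differences, the supremum of the effective learning rates with this guarantee is $(1+o(1))\delta_1/\tau$. Here $\delta_1/\tau<e\,\xi_0$.

The number $\theta$ is the classical oscillation threshold of a scalar delay difference equation [9]. Our first convergence proof combines the standard use of nonoscillation in stability theory [10] with the maximum-norm argument for asynchronous iterations [11]. The divergence construction is in the spirit of the converse theorem of Chazan and Miranker [12], but it has only two-way exchanges and one fixed delay at its disposal. The $\ln^{-2}$ correction has the same origin as the cutoff correction to front speeds found by Brunet and Derrida [13].

Section II formulates the problem. Section III contains the results, their proofs and an example. Section IV concludes.

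*Notations:* $\mathbf 1$ is the all-one vector, $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ is the Euclidean norm, and $\|M\|_\infty$ is the largest absolute row sum of $M$. Vector inequalities are entrywise. The graph $(\mathcal N,\mathcal E)$ has $n\geq2$ nodes and is undirected and connected, with neighbor sets $\mathcal N_i$, Laplacian $\mathcal L$ and maximum degree $\Delta$. We use the standard bounds $\Delta+1\le\lambda_{\max}(\mathcal L)\le2\Delta$.

## II. Problem Formulation

### A. Static Quadratic Game

Agent $i\in\mathcal N$ chooses $s_i\in\mathbb R$ to maximize $J_i(\mathbf s)=\frac12\mathbf s^\top A_i\mathbf s+\mathbf b_i^\top\mathbf s$, where $A_i=[a^i_{kj}]$ is symmetric and $a^i_{ii}<0$. Its best response is $\sum_jM_{ij}s_j+c_i$, where $M_{ii}=0$, $M_{ij}=-a^i_{ij}/a^i_{ii}$ for $j\ne i$, and $c_i=-b^i_i/a^i_{ii}$. We keep the diagonal dominance assumption of [2].

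**Assumption 1.** $q\triangleq\|M\|_\infty<1$.

The unique NE is then $\mathbf s^*=(\mathbf I-M)^{-1}\mathbf c$.

### B. Seeking Dynamics Under Link Failures

A *failure pattern* specifies the links that are up at each stage $t\ge0$. Set $\alpha_{ik}(t)=\alpha_{ki}(t)=1$ if $\{i,k\}\in\mathcal E$ is up, and zero otherwise. A pattern is *admissible* if, for some $T$, every link is up at least once in any $T$ consecutive stages.

Let $\hat s_{ij}$ be agent $i$'s estimate of $s_j$. For a delay $\tau\geq1$ and a learning rate $\xi>0$, the dynamics are
$$
s_i(t+1)=\sum\nolimits_jM_{ij}\hat s_{ij}(t)+c_i, \tag{2}
$$
$$
\hat s_{ij}(t)=\hat s_{ij}(t-1)+\xi\, r_{ij}(t), \tag{3}
$$
where
$$
r_{ij}(t)=\sum_k\alpha_{ik}(t)\big(\hat s_{kj}(t-\tau)-\hat s_{ij}(t-\tau)\big)+\alpha_{ij}(t)\big(s_j(t-\tau)-\hat s_{ij}(t-\tau)\big).
$$
The estimates at stages $-\tau,\dots,-1$ and the strategies at stages $-\tau,\dots,0$ are arbitrary. If no link fails, this is Algorithm 1 of [2]. Otherwise an agent omits the terms it has not received.

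**Definition 1.** For a given graph and delay, a rate $\xi$ is *safe* if $\mathbf s(t)\to\mathbf s^*$ for every game satisfying Assumption 1, every admissible pattern and every initial condition. The supremum of the safe rates is denoted by $\xi^*$.

After a translation we may assume $\mathbf c=\mathbf s^*=\mathbf 0$. Let $\mathcal L(t)$ be the Laplacian of the links that are up, $B_j(t)=\operatorname{diag}(\alpha_{1j}(t),\dots,\alpha_{nj}(t))$, and $K_j(t)=\mathcal L(t)+B_j(t)$. The vector $\mathbf e=(\hat s_{1j},\dots,\hat s_{nj})^\top$ then obeys
$$
\mathbf e(t)=\mathbf e(t-1)-\xi K_j(t)\mathbf e(t-\tau)+\mathbf w(t), \tag{4}
$$
with $\mathbf w(t)=\xi s_j(t-\tau)B_j(t)\mathbf 1$. We call (4) with $\mathbf w=\mathbf 0$ the *unforced estimator*.

## III. Limits on the Learning Rate

### A. Convergence Analysis With $\xi\le\xi_0$

For $\tau\ge2$, the update (3) puts a negative weight on $\hat s_{ij}(t-\tau)$. A change of variables removes this weight when $\xi\le\xi_0$.

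**Theorem 1.** Suppose that Assumption 1 holds and $0<\xi\le\xi_0$. Under every admissible pattern, the strategies and estimates converge exponentially to the NE. Hence $\xi^*\ge\xi_0$.

*Proof.* Fix $i,j$ and write $e=\hat s_{ij}$. The *inputs* at stage $t$ are the numbers $\hat s_{kj}(t-\tau)$ with $\alpha_{ik}(t)=1$, together with $s_j(t-\tau)$ if $\alpha_{ij}(t)=1$. Let $\nu\le\Delta+1$ be their number and $\Sigma$ their sum. Put $p(t)=\tau e(t)-(\tau-1)e(t-1)$. Then
$$
e(t)=\mu e(t-1)+\tfrac1\tau p(t),\qquad p(t)=e(t-1)+\tau\xi\big(\Sigma-\nu e(t-\tau)\big). \tag{5}
$$
Iterating the first identity gives $e(t-1)=\mu^{\tau-1}e(t-\tau)+\frac1\tau\sum_{l=1}^{\tau-1}\mu^{l-1}p(t-l)$. With $\chi=\xi\nu/\theta\in[0,1]$, the second becomes
$$
p(t)=(1-\chi)e(t-1)+\frac\chi\tau\sum_{l=1}^{\tau-1}\mu^{l-1}p(t-l)+\tau\xi\,\Sigma . \tag{6}
$$
This is a convex combination in which each input has weight $\tau\xi$. If some link at $i$ is down, then $\nu\le\Delta$, so $1-\chi\ge\delta_1\ge\tau\xi$.

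For $t\ge1$, let $V(t)$ be the largest modulus of all strategies, estimates and variables $p$ at stages $t-\tau,\dots,t-1$. By (2), (5) and (6), $V$ is nonincreasing. Fix $t_0\geq1$, and define the *slack* of a number $x$ as $V(t_0)-|x|$. From stage $t_0$ on, every strategy has slack at least $(1-q)V(t_0)$.

Give each $\hat s_{ij}$ a *parent*. It is $s_j$ if $i\in\mathcal N_j$, and otherwise it is $\hat s_{kj}$ for a neighbor $k$ of $i$ that is closer to the set $\mathcal N_j$. Suppose the parent has slack at least $\sigma$ from stage $t_1\geq t_0$ on, and let $t\ge t_1+\tau$. If the link to the parent is up, then $p(t)$ has slack at least $\tau\xi\sigma$. If it is down, then $p(t)$ has at least $\tau\xi$ times the slack of $e(t-1)$. In either case, $e(t)$ has at least $1/\tau$ times the slack of $p(t)$.

Thus $e$ and $p$ have slack at least $\xi^T\sigma$ from stage $t_1+\tau+T$ on. Every chain of parents reaches a strategy within $n$ steps, so
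$$
V\big(t_0+n(\tau+T)+\tau\big)\le\big(1-(1-q)\xi^{nT}\big)V(t_0). \qquad\square
$$

**Remark 1.** The game enters only through the bound $|s_i(t+1)|\le q\max_j|\hat s_{ij}(t)|$. Theorem 1 therefore also covers nonquadratic games whose best-response map is a contraction in the maximum norm.

For $\tau\ge2$ we have $\theta\le1/(2\tau)<1/(2\tau-1)$. The next result thus shows that, just above $\xi_0$, neither the game alone nor the failures alone cause divergence. Both arguments are familiar from the consensus literature [14], [15].

**Proposition 1.** (a) If Assumption 1 holds, no link fails and $(2\tau-1)\xi<\delta_1$, then (2)–(3) converges to the NE.

(b) If $(2\tau-1)\xi(\lambda_{\max}(\mathcal L)+1)<2$, then under every admissible pattern the unforced estimator is exponentially stable, uniformly in the starting stage. This condition holds whenever $(2\tau-1)\xi<\delta_1$.

*Proof.* (a) Suppose that $z=e^{\mathrm i\omega}\ne1$ is a characteristic root. Evaluating (3) at an estimate of largest modulus in the corresponding mode gives $|z^\tau-z^{\tau-1}+a|\le a$, where $a=\xi\nu<1/(2\tau-1)$. However,
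$$
|z^\tau-z^{\tau-1}+a|^2-a^2=4\sin^2\tfrac\omega2-4a\sin\tfrac\omega2\sin\tfrac{(2\tau-1)\omega}2>0 .
$$
Whether $z=1$ is a root does not depend on $\xi>0$. By Theorem 1, all roots lie inside the unit circle for small $\xi$, so by continuity they stay inside.

(b) Let $\Lambda=\xi(\lambda_{\max}(\mathcal L)+1)$, $\mathbf u(t)=\mathbf e(t-1)-\mathbf e(t)$, and $D(t)=\xi\,\mathbf e(t-\tau)^\top K_j(t)\mathbf e(t-\tau)$. Since $0\preceq\xi K_j(t)\preceq\Lambda\mathbf I$, we have $\|\mathbf u(t)\|^2\le\Lambda D(t)$. Moreover,
$$
\|\mathbf e(t)\|^2-\|\mathbf e(t-1)\|^2=\|\mathbf u(t)\|^2-2D(t)+2\,\mathbf u(t)^\top\sum_{l=1}^{\tau-1}\mathbf u(t-l).
$$
Hence $W(t)=\|\mathbf e(t)\|^2+\sum_{l=0}^{\tau-2}(\tau-1-l)\|\mathbf u(t-l)\|^2$ satisfies
$$
W(t)-W(t-1)\le-\big(2-(2\tau-1)\Lambda\big)D(t). \tag{7}
$$
So $\sum_tD(t)$ and $\sum_t\|\mathbf u(t)\|^2$ are at most a constant times the squared norm of the initial history.

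The sum of $T$ consecutive matrices $K_j(t)$ dominates the matrix $K_j$ of the full graph, which is positive definite. Within such a window, $\mathbf e$ changes by at most $T$ increments $\mathbf u$. Therefore $\sum_t\|\mathbf e(t)\|^2$ obeys a bound of the same form, with a constant independent of the starting stage. Its tails then shrink by a fixed factor every $\tau$ stages. $\square$

### B. Divergence on Every Graph of Large Degree

The construction uses the overshoot of a single agent. Define $f_a(t)=1$ for $-\tau<t\le0$ and
$$
f_a(t)=f_a(t-1)-af_a(t-\tau),\qquad t\ge1. \tag{8}
$$
The scalar case of (7) shows that $|f_a|\le1$ when $0<(2\tau-1)a\le2$.

For $\tau\ge2$ and $0<\omega\le\pi/(2\tau+2)$, put
$$
\varrho=\frac{\sin(\tau-1)\omega}{\sin\tau\omega}\in[\mu,1],\qquad a(\omega)=\varrho^{\tau-1}\frac{\sin\omega}{\sin\tau\omega}.
$$
Since $1-\varrho e^{\mathrm i\omega}=e^{-\mathrm i(\tau-1)\omega}\sin\omega/\sin\tau\omega$, every sequence $\varrho^t\sin(t\omega+\varphi)$ satisfies the recursion (8) with $a=a(\omega)$, for all integers $t$. Taylor expansion gives $a(\omega)=\theta\big(1+\frac12\tau(\tau-1)\omega^2+O(\omega^4)\big)$. For fixed $b>0$ we shall use
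$$
\omega_b=\frac{\pi\ln(1/\mu)}{b\ln\Delta},\qquad \mu^{\pi/\omega_b}=\Delta^{-b},\qquad a(\omega_b)=\theta\Big(1+\frac{\kappa_\tau b^{-2}+o(1)}{\ln^2\Delta}\Big). \tag{9}
$$

**Lemma 1.** For $\tau\ge2$ and $0<\omega\le\pi/(2\tau+2)$, there is $t\geq1$ with $f_{a(\omega)}(t)\le-\mu^{\pi/\omega}/16$.

*Proof.* Let $a=a(\omega)$. Put $F(t)=f_a(t-\tau+1)$ for $t\ge0$, and $F(t)=0$ for $t<0$. Then $F(t)-F(t-1)+aF(t-\tau)$ equals $1$ at $t=0$ and vanishes elsewhere. Multiply it by $\varrho^{L-t}\sin(L-t)\omega$, where $L=\lceil\pi/\omega\rceil+\tau$, and sum over $0\le t\le L$. All interior terms cancel, leaving
$$
\varrho^L\sin L\omega=\sum_{l=1}^{\tau-1}a\varrho^{-l}\sin(l\omega)\,F(L-\tau+l).
$$
Each coefficient on the right is positive and at most $a\varrho^{1-\tau}\sin\tau\omega\le\omega$. Also $\sin L\omega\le-\sin\tau\omega\le-\tau\omega/2$. Hence some value of $F$ is at most $-\varrho^L/2$. Finally, $\varrho^L\ge\mu^{\pi/\omega+\tau+1}\ge\mu^{\pi/\omega}/8$. $\square$

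Our pattern will at first use only the links at one agent. The next lemma lets us activate the other links without losing the divergence.

**Lemma 2.** Let $\Phi,\Psi\in\mathbb R^{d\times d}$ with $\Psi$ invertible, and let $H$ have $d$ columns. Suppose that $\rho(\Phi)>1$ and that $H\mathbf v\ne\mathbf 0$ for every eigenvector $\mathbf v$ of $\Phi$ whose eigenvalue has modulus $\rho(\Phi)$. Then for some $r\ge1$ and $p\ge d$, the matrix $\Psi^r\Phi^p$ has an eigenvalue outside the unit circle with an eigenvector $\mathbf v$ such that $H\Phi^i\mathbf v\ne\mathbf 0$ for some $0\le i<d$.

*Proof.* The subspace $Z=\bigcap_{0\le i<d}\ker H\Phi^i\subseteq\mathbb C^d$ is $\Phi$-invariant, and $\rho(\Phi|_Z)<\rho(\Phi)$. Choose $\gamma$ with $\max\{1,\rho(\Phi|_Z)\}<\gamma<\rho(\Phi)$.

By the Cayley–Hamilton theorem, $\mathbf I$ is a linear combination of $\Psi,\dots,\Psi^d$. Since $\limsup_p|\operatorname{tr}\Phi^p|^{1/p}=\rho(\Phi)$, there is $r\le d$ with $\rho(\Psi^r\Phi^p)>\gamma^p$ for infinitely many $p$. For large $p$ we have $\|\Psi^r\Phi^p\mathbf v\|\le\gamma^p\|\mathbf v\|$ on $Z$. A dominant eigenvector therefore lies outside $Z$. $\square$

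Let $o$ be an agent of degree $\Delta$, and label two of its neighbors $1$ and $2$. For $0<q<1$, let $G_q$ be the game
$$
J_1=-J_2=-\tfrac12s_1^2+qs_1s_2+\tfrac12s_2^2,\qquad J_i=-\tfrac12s_i^2\quad(i\ne1,2).
$$
It satisfies Assumption 1. The following divergence criterion is not asymptotic.

**Proposition 2.** Let $\Delta\ge8$ and $0<\xi<2/\Delta$. Suppose that positive integers $m,k,t_0$ satisfy
$$
m+k+3\le\Delta,\qquad \frac8k<\varepsilon\le1,\quad\text{where }\ \varepsilon\triangleq-\frac{1+mf_{\xi(m+1)}(t_0)}{m+1}. \tag{10}
$$
Let $q<1$ be such that $\gamma\triangleq q\big(1+\frac{k\varepsilon-8}{4(m+k+2)}\big)>1$. Then the strategies in $G_q$ are unbounded for some periodic admissible pattern and some initial condition.

*Proof.* We say that agent $i$ *holds* the pair $(x_i,y_i)=(\hat s_{i1},\hat s_{i2})$. The best responses are $s_1=qy_1$ and $s_2=-qx_2$. All other strategies and estimates start at zero and stay there.

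The system is *at rest* if its stored history is constant and the strategies are best responses to the estimates. A *block* keeps a fixed set of links up for some stages, with the others down, and then keeps all links down for $\tau$ stages. It maps rest states to rest states, so it acts by a matrix on $\mathbb R^{2n}$.

*Step 1: two operations.* Let $S\subseteq\{o\}\cup\mathcal N_o$ contain $o$ and at most one of the agents $1,2$, with $|S|\le\Delta-1$. Consider the block in which the links from $o$ to the rest of $S$ are up for one stage. For these links, $K_1$ and $K_2$ have eigenvalues at most $|S|+1\le\Delta<2/\xi$. The restriction of $K_j$ to $S$ is positive definite if $j\in S$, and is the Laplacian of a star otherwise.

Hence the powers of this block converge. We call the limit $\operatorname{mix}(S)$. If $(\bar x,\bar y)$ is the mean pair on $S$, then after $\operatorname{mix}(S)$ all members of $S$ hold
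$$
(\bar x,\bar y)\ \text{ if }1,2\notin S,\qquad (q\bar y,\bar y)\ \text{ if }1\in S,\qquad (\bar x,-q\bar x)\ \text{ if }2\in S .
$$

In $\mathcal N_o\setminus\{1,2\}$, choose a set $U$ of $m$ agents and further agents $w_0,\dots,w_k$. The *burst* is the block in which the links from $o$ to $U$ are up for $t_0$ stages. Suppose that the members of $U$ hold $\mathbf z$ and that $o$ holds $\mathbf z+\mathbf d$. The burst preserves the mean on $U\cup\{o\}$. The deviation from the mean is a Laplacian eigenvector with eigenvalue $m+1$, so it is multiplied by $f_{\xi(m+1)}(t_0)$. Thus $o$ ends with $\mathbf z-\varepsilon\mathbf d$.

*Step 2: the turn of agent 1.* Put $R=\{o,w_0,\dots,w_k\}\cup U$ and $S_l=\{1,o,w_l\}\cup U$. The turn consists of the following operations:

1. $\operatorname{mix}(S_0)$;
2. for $l=1,\dots,k$: $\operatorname{mix}(\{o,w_l\})$, the burst, $\operatorname{mix}(\{o,w_{l-1}\})$, and $\operatorname{mix}(S_l)$;
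3. $\operatorname{mix}(R)$.

Suppose that all members of $R$ initially hold $(x,y)$. After $\operatorname{mix}(S_l)$, the members of $S_l$ hold a pair $\mathbf z_l=(qu_l,u_l)$, with $u_0=y+(y_1-y)/(m+3)$. In pass $l$, agent $w_{l-1}$ receives
$$
\mathbf z_{l-1}-\tfrac\varepsilon4\big((x,y)-\mathbf z_{l-1}\big) \tag{11}
$$
and keeps it until $\operatorname{mix}(R)$.

Every operation of the turn preserves the sum of the second entries over $R\cup\{1\}$. Hence $(m+3)(u_l-u_{l-1})=(1+\varepsilon/4)(y-u_{l-1})$, and $u_k=y+\sigma(y_1-y)$ for a constant $\sigma\in[0,1)$.

Just before $\operatorname{mix}(R)$, the quantity $x_i-qy_i$ equals $-\frac\varepsilon4(x-qy)$ at $w_0,\dots,w_{k-1}$, by (11), and vanishes on the rest of $R$. Marking values after the turn by primes, we obtain
$$
y_1'=y+\sigma(y_1-y),\qquad y'=y+\frac{1-\sigma}{|R|}(y_1-y),\qquad x'=qy'+\frac{k\varepsilon}{4|R|}(qy-x). \tag{12}
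$$

*Step 3: growth.* The turn of agent 2 is defined in the same way. It obeys (12) once agents $1,2$ are interchanged and every pair $(x,y)$ is rewritten as $(-y,x)$. Let $\Phi_*$ be the matrix of a turn of agent 1 followed by a turn of agent 2. Consider the conditions
$$
y>0,\qquad x\le0,\qquad |y_1|\le y,\qquad |x_2|\le y. \tag{13}
$$
Since $|R|=m+k+2$, equations (12) and (13) give
$$
y'\ge(1-2/|R|)y\ge0,\qquad x'\ge\gamma y,\qquad |y_1'|\le y.
$$
So (13) holds for agent 2 in the rewritten coordinates, with $x'$ in the role of $y$. Rewriting twice changes all signs. Thus $-\Phi_*$ preserves (13) and multiplies $y$ by at least $\gamma^2$. It follows that $\rho(\Phi_*)>1$.

*Step 4: an admissible pattern.* Let $H$ read off $(y_1,x_2)$. Suppose that $\Phi_*\mathbf v=\lambda\mathbf v$ with $|\lambda|>1$ and $H\mathbf v=\mathbf 0$. Then $\mathbf v$ is constant on $R$, since it lies in the range of $\Phi_*$, and it vanishes outside $R\cup\{1,2\}$.

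The first equation of (12), applied to the two turns, gives $y=0$ and $x'=0$. The second gives $y'=0$. All members of $R\cup\{1,2\}$ therefore end with $(0,0)$, so $\mathbf v=\mathbf 0$. Hence $\Phi_*$ satisfies the hypothesis of Lemma 2. By compactness of the unit sphere, so does every sufficiently close matrix. Replacing each mix by a long finite repetition yields such a matrix $\Phi$, which is a finite product of blocks.

Let $\Psi$ be the product, over all links, of the blocks in which that link alone is up for one stage. Each factor is strictly diagonally dominant because $\xi<1/4$, so $\Psi$ is invertible. Take $r,p,\mathbf v$ from Lemma 2, and repeat the blocks of $\Psi^r\Phi^p$ periodically. This pattern is admissible. Starting at rest from the real or the imaginary part of $\mathbf v$, the pair $(y_1,x_2)$ is unbounded, and hence so is $(s_1,s_2)$. $\square$

**Theorem 2.** For all sufficiently large $\Delta$, the following holds on every connected graph of maximum degree $\Delta$.

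(a) If $\tau=1$, no rate $\xi\ge(1+6/\sqrt\Delta)\,\delta_1$ is safe.

(b) If $\tau\ge2$ and $\kappa>\kappa_\tau$, no rate $\xi\ge(1+\kappa/\ln^2\Delta)\,\xi_0$ is safe.

The required size of $\Delta$ depends only on $\tau$ and $\kappa$. In each case, some game satisfying Assumption 1 has unbounded strategies under a periodic admissible pattern.

*Proof.* First let $\xi\ge2/\Delta$. Fix $j$, and let $\mathbf v$ be an eigenvector for the largest eigenvalue $\lambda\ge\Delta+1$ of the matrix $K_j$ of the full graph. Since $j$ has a neighbor, $v_i\ne0$ for some $i\ne j$. Take the game with $M_{ij}=1/2$ and all other entries of $M$ zero, and start from $\mathbf e=\mathbf v$ at rest. Each block with all links up for one stage multiplies $\mathbf e$ by $1-\xi\lambda<-1$, so $s_i$ is unbounded. For $\xi<2/\Delta$ it suffices to verify (10).

(a) For later use, we allow any fixed $\tau$ and assume $\tau\xi\ge(1+6/\sqrt\Delta)\delta_1$. Take
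$$
t_0=\tau,\qquad k=\lceil2.9\sqrt\Delta\rceil,\qquad m=\big\lceil(1+2.9/\sqrt\Delta)/(\tau\xi)\big\rceil .
$$
Since $f_a(\tau)=1-\tau a$, we have $\varepsilon=\tau\xi m-1$. So $k\varepsilon\ge2.9^2>8$ and $\varepsilon=o(1)$. Also $m\le\Delta-3.1\sqrt\Delta+O(1)$, which gives (10).

(b) Choose $0<b<1$ with $\kappa_\tau b^{-2}<\kappa$. Take $m+1=\lceil a(\omega_b)/\xi\rceil$ and $k=\lceil200\Delta^b\rceil$. By (9), $\Delta-m$ is at least a positive constant times $\Delta/\ln^2\Delta$, so $m+k+3\le\Delta$. Also $m+1\ge\theta\Delta/2$.

The number $\xi(m+1)$ lies between $a(\omega_b)$ and $a(\omega_b)+2/\Delta\le a(2\omega_b)$. It therefore equals $a(\omega)$ for some $\omega\in[\omega_b,2\omega_b]$. Lemma 1 provides $t_0$ with $-1\le f_{\xi(m+1)}(t_0)\le-\Delta^{-b}/16$. Thus $\varepsilon\le1$ and $k\varepsilon\ge12.5-o(1)$. $\square$

**Remark 2.** Two-way exchanges preserve sums, so an overshoot at $o$ is offset by an opposite error on $U$. The construction stores part of the overshoot and lets agent 1 erase the opposite error. By (12), the network then performs an over-relaxed best response. The zero-sum game cannot absorb this over-relaxation when $q$ is close to $1$.

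**Example 1.** Let $\tau=2$, $\Delta=10400$ and $\xi=3.2\times10^{-5}$, so that $\xi\approx1.33\,\xi_0$. Since $3\xi<\delta_1$, Proposition 1 shows that every game satisfying Assumption 1 converges without failures, and that the unforced estimator is stable under every admissible pattern. Take $m=9999$, $k=398$ and $t_0=6$. The values $f_{0.32}(1),\dots,f_{0.32}(6)$ are
$$
0.68,\quad 0.36,\quad 0.1424,\quad 0.0272,\quad -0.018368,\quad -0.027072 .
$$
Hence $k\varepsilon>10.7$. By Proposition 2, on every connected graph with this maximum degree, some periodic admissible pattern makes $G_q$ diverge for $q=0.99995$.

### C. Convergence Analysis on Stars and Wheels

We now show that $\kappa_\tau$ cannot be reduced in Theorem 2. When only one agent has large degree, its neighbors retain a fraction of order $1/\Delta$ of its past error and return it later. This prevents overshoots much smaller than $1/\Delta$.

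**Theorem 3.** Fix $\tau\ge2$ and $0<\kappa<\kappa_\tau$, and let $\Delta$ be sufficiently large. Suppose that all agents but one have degree at most $\sqrt\Delta$, as in a star or a wheel. Then every rate $\xi\le(1+\kappa/\ln^2\Delta)\xi_0$ is safe. Consequently, on these graphs,
$$
\xi^*=\frac{(\tau-1)^{\tau-1}}{\tau^\tau(\Delta+1)}\Big(1+\frac{\kappa_\tau+o(1)}{\ln^2\Delta}\Big).
$$

*Proof.* By Theorem 1 we may assume $\xi>\xi_0$. Choose constants $b,\gamma,a'$, independent of $\Delta$, such that
$$
b>1,\quad \kappa<\kappa_\tau b^{-2},\qquad \mu<\gamma<\mu^{1/b},\qquad \max\{\gamma^{\tau-1}(1-\gamma),\,3\theta/4\}<a'<\theta .
$$
This is possible because $g^{\tau-1}(1-g)$ decreases strictly from $\theta$ on $[\mu,1]$. Put $\omega=\omega_b$ and $a=a(\omega)$. By (9), $\xi(\Delta+1)\le a=\theta+o(1)$.

We claim that (4) is a positive system under every pattern: if $\mathbf e=\mathbf 0$ at negative stages and $\mathbf w\ge\mathbf 0$, then $\mathbf e\ge\mathbf 0$. Assume inductively that $\mathbf e(r)\ge\mathbf 0$ for $r<t$. Let $o$ be the agent of degree $\Delta$, and write $h=e_o$. In Steps 1–3, all stages considered are at most $t$.

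*Step 1: agents of small degree.* Let $\zeta=2\xi(\sqrt\Delta+1)=O(\Delta^{-1/2})$. For $i\ne o$,
$$
e_i(r)\ge(1-\zeta)e_i(r-1)+\xi\alpha_{io}(r)h(r-\tau). \tag{14}
$$
Indeed, (14) at earlier stages gives $e_i(r-\tau)\le(1-\zeta)^{1-\tau}e_i(r-1)\le2e_i(r-1)$, and then (4) gives (14) at stage $r$. In particular, $e_i(t)\ge0$.

*Step 2: runs of steep stages are short.* Every stage satisfies $h(r)\ge h(r-1)-ah(r-\tau)$. Call $r$ *mild* if this holds with $a'$ in place of $a$, and *steep* otherwise. Negative stages are mild. Since $a'>3\theta/4$, more than $2\Delta/3$ links at $o$ are up at any steep stage.

Along a run of consecutive steep stages, $h(r)\le h(r-1)$. Suppose that $h(r)\le gh(r-1)$ from some point of the run on, with $g\in[\gamma,1]$. Then, from $\tau-1$ stages later, the same holds with the factor
$$
1-a'g^{1-\tau}\le g-\big(a'-\gamma^{\tau-1}(1-\gamma)\big).
$$
So there is $L_1$, independent of $\Delta$, such that $h(r)\le\gamma h(r-1)$ after the first $L_1$ stages of any run. Let $L$ be the least integer with $\gamma^{L-L_1-\tau}\le\theta^2/(7\Delta)$. Then $L=\ln\Delta/\ln(1/\gamma)+O(1)$.

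Suppose that stages $r_0+1,\dots,r_0+L$ are all steep. Put $r_1=r_0+L_1+\tau$ and $r_2=r_0+L$. At least $\Delta/3$ agents $i$ are linked to $o$ at both $r_1$ and $r_2$. By (14), each of them has
$$
e_i(r_2-\tau)\ge(1-\zeta)^L\xi h(r_1-\tau)\ge\tfrac12\xi h(r_1-\tau).
$$
Their total contribution to $h(r_2)$ in (4) is at least
$$
\frac{\xi^2\Delta}{6}\,h(r_1-\tau)\ge\frac{\theta^2}{7\Delta}\,h(r_1-\tau)\ge h(r_2-\tau).
$$
Since $a<1$, this makes $r_2$ mild, a contradiction. Every run therefore has fewer than $L$ stages.

*Step 3: short runs preserve the sign.* The choice of $\gamma$ gives $\lim_{\Delta\to\infty}\omega L<\pi$. Fix a constant $\varphi>0$ with $\omega L+2\varphi\le\pi$ for all large $\Delta$, and set
$$
g(l)=\frac{\varrho\sin(l\omega+\varphi)}{\sin((l-1)\omega+\varphi)},\qquad1\le l\le L .
$$
Then $g(l)=\mu+o(1)$ uniformly in $l$. Because $\varrho^l\sin(l\omega+\varphi)$ satisfies (8),
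$$
g(l)=1-\frac{a}{g(l-1)\cdots g(l-\tau+1)},\qquad \tau\le l\le L. \tag{15}
$$
Put $g_r=\mu+\theta-a'$ if $r$ is mild, and $g_r=g(l)$ if $r$ is the $l$-th stage of a maximal run of steep stages. We prove $h(r)\ge g_rh(r-1)$ by induction on $r$. The induction hypothesis gives $h(r-\tau)\le h(r-1)/P$, where $P=g_{r-1}\cdots g_{r-\tau+1}$. Note that $1-\theta\mu^{1-\tau}=\mu$ and $\mu^{1-\tau}\ge2$. There are three cases.

- If $r$ is mild, then $P\ge\mu^{\tau-1}-o(1)$. Hence $1-a'/P\ge\mu+2(\theta-a')-o(1)\ge g_r$.
- If $r$ is steep and $l<\tau$, one factor of $P$ comes from a mild stage. Hence $1-a/P$ exceeds $\mu$ by a positive constant, and so it exceeds $g(l)$.
- If $r$ is steep and $l\ge\tau$, then $1-a/P=g_r$ by (15).

Thus $h(t)\ge0$, and the claim is proved.

*Step 4: closing the loop.* For large $\Delta$ we have $(2\tau-1)\xi<\delta_1$, so Proposition 1(b) applies. Consider a solution of (2)–(3) under an admissible pattern. Suppose that $\|\mathbf s(r)\|_\infty\le Q$ for $t_0-\tau\le r\le t$.

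Since $K_j(r)\mathbf 1=B_j(r)\mathbf 1$, both vectors $Q\mathbf 1\pm\mathbf e$ solve (4) on $[t_0,t]$ with nonnegative forcing. By positivity, each dominates the unforced solution with the same history. Hence there are constants $C$ and $\lambda<1$ such that
$$
|\hat s_{ij}(t)|\le Q+C\lambda^{t-t_0}\big(Q+E(t_0)\big), \tag{16}
$$
where $E(t_0)$ is the largest modulus of an estimate at stages $t_0-\tau,\dots,t_0-1$.

Take $t_0=0$ and $q'\in(q,1)$. For large $t$, (2) and (16) give $\|\mathbf s(t+1)\|_\infty\le q'\max_{r\le t}\|\mathbf s(r)\|_\infty+CE(0)$, so $\mathbf s$ is bounded. Letting $t\to\infty$ and then $t_0\to\infty$ in (16) now yields $\limsup\|\mathbf s\|_\infty\le q\limsup\|\mathbf s\|_\infty$. Thus $\mathbf s(t)\to\mathbf 0$. The formula for $\xi^*$ follows together with Theorem 2(b). $\square$

### D. Other Linear Estimation Mechanisms

One may try to exceed $\xi_0$ by adding momentum or prediction to (3). Consider the mechanisms
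$$
\hat s_{ij}(t)=\sum_{l=1}^{L}\beta_l\,\hat s_{ij}(t-l)+\sum_{l=0}^{L}\eta_l\,r_{ij}(t-l). \tag{17}
$$
The order and the real coefficients may depend on the graph and the delay, but not on $i$, $j$, $t$ or the game. We require that $z^L-\sum_l\beta_lz^{L-l}$ has a simple root at $1$ and all other roots inside the unit circle, so that an isolated agent's estimates settle.

The *effective learning rate* is $\xi=\sum_l\eta_l/\sum_ll\beta_l$, which we assume positive. It is the eventual change in an estimate per unit of $r_{ij}$, and it equals the learning rate in the case of (3). Safety of (17) is defined as in Definition 1.

**Theorem 4.** Fix $\tau\geq1$. On every connected graph with sufficiently large $\Delta$, each safe mechanism (17) has effective learning rate less than $(1+6/\sqrt\Delta)\,\delta_1/\tau$. Conversely, on every connected graph there are safe mechanisms (17) with effective learning rates arbitrarily close to $\delta_1/\tau$.

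*Proof.* When all links stay down, the state converges to a rest state that depends linearly on it. Suppose first that every block is followed by an infinitely long outage. Summing (17) over time shows that a block started at rest changes $\hat s_{ij}$ by $\xi\sum_tr_{ij}(t)$. If its links are up for at most $\tau$ stages, then each $r_{ij}(t)$ is computed from the initial rest state. Such a block therefore has the same matrix as under (3) with rate $\xi$.

If $\tau\xi\ge(1+6/\sqrt\Delta)\delta_1$, the proof of Theorem 2(a), including its preliminary case $\xi\ge2/\Delta$, gives a period made only of such blocks. Its matrix has an eigenvalue outside the unit circle whose eigenvector produces a nonzero strategy within the period.

Now insert long finite outages before and after each block. As their lengths grow, the transition matrices on the full state space converge to the idealized ones composed with the projection onto rest states. By continuity of spectral projections, the expanding subspace still produces a nonzero strategy for sufficiently long outages. Hence the mechanism is not safe.

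For the converse, Theorem 1 covers $\tau=1$. For $\tau\ge2$ and $0<\zeta<1$, use
$$
\hat s_{ij}(t)=\zeta\,\hat s_{ij}(t-1)+(1-\zeta)\big(\hat s_{ij}(t-\tau)+\delta_1r_{ij}(t)\big).
$$
The root condition holds because $1=\zeta z^{-1}+(1-\zeta)z^{-\tau}$ and $|z|\ge1$ force $z=1$, which is a simple root. The update is a convex combination with weight $\zeta$ on the previous estimate and weight $(1-\zeta)\delta_1$ on each input. The slack argument of Theorem 1 therefore applies directly to the estimates, with $\min\{\zeta,(1-\zeta)\delta_1\}$ in place of $\xi$. The effective rate is $(1-\zeta)\delta_1/(\zeta+(1-\zeta)\tau)$, which tends to $\delta_1/\tau$ as $\zeta\to0$. $\square$

**Remark 3.** The ratio of $\delta_1/\tau$ to $\xi_0$ is $1$ for $\tau=1$ and $(1+\frac1{\tau-1})^{\tau-1}<e$ for $\tau\ge2$. Within the class (17), the mechanism of [2] thus has an asymptotically optimal safe effective rate for one-step delay, and loses less than a factor $e$ for any fixed delay.

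## IV. Conclusion

We studied delayed best-response NE seeking in diagonally dominant quadratic games under two-way link failures. For a fixed delay, the supremum of the safe learning rates is asymptotic to $(\tau-1)^{\tau-1}/(\tau^\tau(\Delta+1))$ as the maximum degree grows, uniformly over connected graphs. For $\tau\ge2$ we also found the largest possible second-order correction, which stars and wheels attain. The limit arises from the interaction between the failures and the game, so a stability analysis of the estimator alone does not detect it.

These are worst-case results. The divergent examples near $\xi_0$ need a large degree, long outages and a small dominance margin, and they do not bound the learning rate of the failure-free algorithm. Future work may determine the threshold for small degrees, for a fixed dominance margin, or for independent random failures.

## References

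[1] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[2] K. Jiang, Y. Yan, M. Yue, and Y. Wu, "Seeking Nash equilibrium in non-cooperative quadratic games under delayed information exchange," arXiv:2602.18751, 2026.

[3] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," arXiv:2003.10871, 2020.

[4] J. Liu, L. Li, W. Xu, and D. W. C. Ho, "Nash equilibrium seeking over time-varying networks with time-varying delays," in *Proc. European Control Conference*, pp. 792–797, 2024.

[5] H. Li *et al.*, "Convergence analysis of distributed generalized Nash equilibria seeking algorithm with asynchrony and delays," *IEEE Trans. Autom. Control*, vol. 70, no. 1, pp. 642–648, 2025.

[6] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

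[7] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," *Automatica*, vol. 44, no. 8, pp. 1985–1995, 2008.

[8] R. Cepeda-Gomez, T. Jeinsch, and W. Drewelow, "The most exigent eigenvalue: Guaranteeing consensus under an unknown communication topology and time delays," arXiv:1508.06851, 2015.

[9] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations: With Applications*. Oxford University Press, 1991.

[10] R. P. Agarwal, L. Berezansky, E. Braverman, and A. Domoshnitsky, *Nonoscillation Theory of Functional Differential Equations with Applications*. Springer, 2012.

[11] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[12] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, no. 2, pp. 199–222, 1969.

[13] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, no. 3, pp. 2597–2604, 1997.

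[14] Y.-P. Tian and C.-L. Liu, "Consensus of multi-agent systems with diverse input and communication delays," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2122–2128, 2008.

[15] J. Haskovec, "Asymptotic behavior of the linear consensus model with delay and anticipation," arXiv:2105.14611, 2021.
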